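# A converse of the Milnor-Thom bound for spaces of continuous functions and KKT conditions for differentiable robust constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be an $N$-dimensional space of continuous functions on a compact subset of $\mathbb R^d$, containing no nonzero constant. We prove that some function in $L$ of oscillation one has a superlevel set with at least $N/C_d$ independent mod 2 homology classes of degree below $d/2$. These classes remain independent when the level is lowered by an amount depending only on $d$. The linear order in $N$ and the range of degrees are optimal. We apply this to interval-valued robust optimization on an arbitrary Banach space, with compact uncertainty sets in $\mathbb R^d$ and constraints continuously differentiable in the decision variable. If, for nearby decisions, the Betti numbers of degree below $d/2$ of the sets of nearly worst scenarios add up to at most $b$, then the generalized gradient of the robust constraint has dimension at most $C_db$. This gives Karush-Kuhn-Tucker conditions with at most $C_db+1$ scenarios per constraint, without concavity.

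**Keywords:** Karush-Kuhn-Tucker optimality, robust optimization, interval-valued function, Betti number, persistent homology

**MSC 2020:** 90C17, 90C46, 49J52, 55N31, 46B07

## 1 Introduction

A robust constraint must hold for infinitely many scenarios, and Karush-Kuhn-Tucker (KKT) conditions are useful because they replace these by a few. Behind the number of scenarios lies a more basic question: in how many independent directions can a robust constraint be nonsmooth? We study this question for the interval-valued robust optimization problem of Zhao and Bin [1]:

$$
\text{(IVROP)}\qquad \inf f(x)=[f^L(x),f^U(x)]\quad\text{s.t.}\quad g_i(x,v)\le 0,\ \ \forall v\in V_i,\ \ i=1,\dots,m, \tag{1.1}
$$

where $x$ belongs to a Banach space $E$. We take $V_i$ compact and finite-dimensional, and $g_i$ continuously differentiable in $x$. The number of such directions is then bounded linearly by the low Betti numbers of the superlevel sets of $g_i(x,\cdot)$, with a constant independent of $E$ (Theorem 4.1).

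The reason is a general fact about function spaces. Polynomials of degree at most $D$ on a ball in $\mathbb R^d$ form a space of dimension $N\asymp_d D^d$. By the Milnor-Thom bound [2,3], their superlevel sets have Betti numbers $O_d(N)$. Our main result, Theorem 3.1, says that no $N$-dimensional space of continuous functions on a compact subset of $\mathbb R^d$ does better, up to a factor depending on $d$. This remains true if we count only classes of degree below $d/2$ that persist over a fixed fraction of the range of the function. For example, on a planar compact set every such space contains a function with a number of prominent peaks proportional to $N$.

Earlier work concerns the following special cases.

**Case 1.** If $\dim E<\infty$, the argument of John [4] gives a multiplier rule with at most $\dim E+1$ scenarios. It gives no bound in infinite dimensions.

**Case 2.** If $g_i(x,\cdot)$ is concave on a convex set [5,6], or preconcave on an invex set with $E$ reflexive [1], one scenario per constraint suffices under suitable regularity assumptions. The results of [1,6] allow nonsmooth constraints and are not contained in ours. We need differentiability in $x$ (see Example 2.2), but no convex structure in $v$.

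**Case 3.** If $g_i$ is linear in $x$, the functions $g_i(x,\cdot)$ form a linear space. For $d=1$, its dimension is controlled by alternation theorems (see [7]). Dimension bounds are also known for functions on planar graphs with connected positive supports [8], and for height functions of tight smooth or certain tight polyhedral manifolds [9,10]. A lower bound on the number of deep nodal domains was proved for spans of Laplace eigenfunctions in [11, Theorem 1.10]. For arbitrary function spaces, lower bounds are known for the volume of zero sets [12, Section 7]. To our knowledge, it was not known for $d\ge2$ that bounded low Betti numbers force an arbitrary function space even to be finite-dimensional.

The use of the van Kampen-Flores obstruction together with low-degree topology comes from the Helly and Radon theorems of Matoušek [13], Goaoc et al. [14] and Patáková [15]. These theorems assume bounds on all intersections of members of a family, and their proofs use Ramsey's theorem. We assume nothing about intersections. We combine the obstruction with Pisier's ellipsoid theorem [16], a rectangle argument of the kind used in communication complexity [17], and concentration of measure in the spirit of Milman's proof of Dvoretzky's theorem [18]. We do not estimate the constant $C_d$.

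## 2 Preliminaries

Let $E$ be a real Banach space with dual $E^*$. For a locally Lipschitz function $\phi$, Clarke's directional derivative and generalized gradient [19] are

$$
\phi^\circ(x;y)=\limsup_{x'\to x,\ t\downarrow0}\frac{\phi(x'+ty)-\phi(x')}{t},\qquad \partial\phi(x)=\{\zeta\in E^*\mid\langle\zeta,y\rangle\le\phi^\circ(x;y)\ \ \forall y\in E\}.
$$

**Definition 2.1.** A feasible point $x^*$ of (1.1) is *nondominated* if no feasible $x$ satisfies both $f^L(x)<f^L(x^*)$ and $f^U(x)<f^U(x^*)$.

All chains and homology groups have coefficients in $\mathbb Z_2$. For subsets of $\mathbb R^d$ we use singular homology.

**Definition 2.2.** For $A\subset A'\subset\mathbb R^d$, put

$$
\beta(A,A')=\sum_{0\le j<d/2}\operatorname{rank}\big(H_j(A)\to H_j(A')\big),\qquad \beta(A)=\beta(A,A).
$$

For $d\le2$, $\beta(A,A')$ is the number of path components of $A'$ that meet $A$. In every dimension,

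$$
A\subset B\subset B'\subset A'\quad\Longrightarrow\quad\beta(A,A')\le\beta(B,B'). \tag{2.1}
$$

We need three known results.

**Theorem 2.3** ([14, Corollary 13]). *Let $\Delta$ be the $k$-skeleton of a simplex with $2k+3$ vertices. There is no chain map from the simplicial chains of $\Delta$ to the singular chains of $\mathbb R^{2k}$ that sends each vertex to an odd number of points and disjoint faces to chains with disjoint supports.*

**Theorem 2.4** (Pisier [16]). *There is an absolute constant $c_0>0$ with the following property. For every symmetric convex body $K\subset\mathbb R^N$ there is a centered ellipsoid $B$ such that, for all $t\ge1$, at most $e^{c_0N/t}$ translates of $tB$ suffice to cover $K$, and at most $e^{c_0N/t}$ translates of $tK$ suffice to cover $B$.*

**Theorem 2.5.** *Let $\mu$ be the standard Gaussian measure of a Euclidean space, conditioned on a closed symmetric convex set with nonempty interior.*

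*(i) If Borel sets $A,A'$ are at distance at least $\rho$, then $\mu(A)\mu(A')\le e^{-\rho^2/4}$.*

*(ii) Let $\Lambda$ be a linear map into a finite-dimensional space, and let $P$ be a closed symmetric convex set there. Then $\mu\{x\mid\Lambda x\in P+z\}\le\mu\{x\mid\Lambda x\in P\}$ for all $z$, and $t\mapsto\mu\{x\mid \Lambda x\in tP\}$ is log-concave on $(0,\infty)$.*

Both parts are standard consequences of the Prékopa-Leindler inequality. Part (i) uses the identity $\frac14(|x|^2+|y|^2)=\frac12|\frac{x+y}2|^2+\frac18|x-y|^2$, as in [20]. Part (ii) uses the symmetry and log-concavity of $\mu$.

The following examples show the limits of our results. In both, $E=\mathbb R^M$, $f^L(x)=f^U(x)=-\sum_lx_l$, and there is one constraint, with $\phi(x):=\max_vg(x,v)=\max_lx_l$. Thus $x^*=0$ is nondominated and $\dim\partial\phi(0)=M-1$. The scenario gradients in a multiplier rule must generate a cone containing $(1,\dots,1)$.

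**Example 2.1.** Let $V\subset\mathbb R^d$ be a simplicial complex with $M$ vertices. Let $g(x,\cdot)$ be affine on each simplex, with value $x_l$ at the $l$th vertex. A multiplier rule needs at least $M/(\dim V+1)$ scenarios. The set $\{g(x,\cdot)\ge s\}$ deformation retracts onto the subcomplex induced by the vertices with $x_l\ge s$.

(a) If $V$ is a segment with $M=2b$ vertices, all superlevel sets have $\beta\le b$. Hence the linear order in Theorems 3.1 and 4.1 cannot be improved.

(b) If $j<d/2$, take for $V$ the $j$-skeleton of a simplex with $M$ vertices, embedded in general position, as in [14, Example 3]. Nonempty superlevel sets have reduced homology only in degree $j$, while $M$ is arbitrary. Hence no degree can be omitted from Definition 2.2.

**Example 2.2.** Let $V=[0,1]^2$, $\Gamma_l=\{v\in V\mid v_1=l/M\text{ or }v_2=l/M\}$ and

$$
g(x,v)=\max_{1\le l\le M}\big(x_l-\operatorname{dist}(v,\Gamma_l)\big).
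$$

This function is convex and Lipschitz in $x$. Any two of the crosses $\Gamma_l$ meet, so all superlevel sets have $\beta\le1$. Each point lies on at most two crosses, so at least $M/2$ active scenarios are needed. Thus differentiability in $x$ cannot be dropped from Theorem 4.1.

## 3 Superlevel sets in linear spaces of continuous functions

In this section $V\subset\mathbb R^d$ is nonempty and compact, and $L\subset C(V)$ is a linear subspace containing no nonzero constant. We give $L$ the oscillation norm $\|h\|=\max h-\min h$.

**Theorem 3.1.** *For every $d\ge1$ there are $\delta_d\in(0,1)$ and a positive integer $C_d$, depending only on $d$, such that the following holds. If $1\le N=\dim L<\infty$, then there exist $h\in L$ with $\|h\|=1$ and $s\in\mathbb R$ such that*

$$
\beta\big(\{h\ge s\},\{h\ge s-\delta_d/2\}\big)\ge N/C_d .
$$

For nonlinear constraints we need a version with a penalty. Let $q:V\to[0,\infty)$ be any function such that every $h\in L$ attains its maximum at some zero of $q$. Put

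$$
F(h,r)=\{v\in V\mid h(v)-q(v)\ge\max h-r\}.
$$

Directly from the definition,

$$
F(h,r)\subset F(h',r+\|h-h'\|). \tag{3.1}
$$

**Proposition 3.2.** *There are $\delta=\delta_d\in(0,1)$ and a positive integer $C_d$, depending only on $d$, such that $\dim L\le C_db$ whenever $b\ge1$ is an integer and*

$$
\beta\big(F(h,r),F(h,r+\delta)\big)\le b\qquad\text{for all }h\in L,\ \|h\|\le2,\ 0\le r\le1. \tag{3.2}
$$

The plan of the proof is as follows. A linear map $T:\mathbb R^n\to L$ attaches a set $F(Tp,r)$ to each vertex $p$ of a subdivided van Kampen-Flores complex. For typical $T$, Theorem 2.3 prevents these sets from carrying a chain map. If $b$ is much smaller than $\dim L$, this obstruction survives when $\mathbb R^n$ is folded along a hyperplane. After a fixed number of folds the sets have a common point, and the constant chain map gives a contradiction.

Fix

$$
k=\lceil d/2\rceil,\qquad n=2k+3,\qquad r_0=1/100,
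$$

and a unit vector $a\in\mathbb R^n$. The *fold* with unit normal $\nu$ fixes $y$ if $\langle y,\nu\rangle\ge0$, and reflects $y$ in $\nu^\perp$ otherwise. Folds are 1-Lipschitz, positively homogeneous and norm-preserving.

**Lemma 3.3.** *Some finite composition of folds maps the unit sphere of $\mathbb R^n$ into $\{y\mid|y-a|<r_0/8\}$.*

**Proof.** Let $a_1,\dots,a_{n-1}$ be an orthonormal basis of $a^\perp$. Choose $\theta>0$ so small that every unit vector $y$ with $|\langle y,a_i\rangle|\le\theta\langle y,a\rangle$ for all $i$ satisfies $|y-a|<r_0/8$. Let $\Pi$ be a composition of the $2(n-1)$ folds with normals in the directions $\theta a\pm a_i$.

Each of these folds either fixes a point or strictly increases its inner product with $a$. Hence $\langle\Pi y,a\rangle>\langle y,a\rangle$ for all unit $y$ with $|y-a|\ge r_0/8$. By compactness, the gain on this set is at least some $c>0$. The inner product never decreases, so $\Pi^l$ has the required property when $l>2/c$. $\square$

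Fix such a sequence of folds, with normals $\nu_1,\dots,\nu_J$. Let $\pi_j$ be the result of applying the first $j$ of them, with $\pi_0$ the identity. Define

$$
\delta=\frac{r_0}{2(2k+1)J},\qquad r_j=r_0-j(2k+1)\delta,\qquad\varepsilon=\min\Big\{\delta,\frac{r_0}{2^{J+3}J}\Big\}. \tag{3.3}
$$

In particular, $r_J=r_0/2$.

Let $\Delta$ be the $k$-skeleton of the simplex spanned by the standard basis $e_1,\dots,e_n$. Choose a finite simplicial subdivision $X$ of $\Delta$ with the following properties, where each vertex is identified with its radial projection to the unit sphere:

**(X1)** $|p-p'|\le\delta/2$ whenever $p,p'$ are vertices of a common simplex.

**(X2)** For $0\le j<J$, the numbers $\langle\pi_j(p),\nu_{j+1}\rangle$ at the vertices of any one simplex are all nonnegative or all nonpositive.

To obtain (X2), subdivide along the finitely many hyperplanes $\langle Oy,\nu_{j+1}\rangle=0$, where $O$ is a product of a subsequence of the first $j$ reflections. By induction, $\pi_j$ agrees on each simplex with one such $O$. Further subdivision gives (X1). All these choices depend only on $d$. We write $\#X$ for the number of simplices of $X$.

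A *configuration* is a map $u$ from the vertices of $X$ to $L$. It is *admissible* if $\|u(p)\|\le2$ for all $p$, and $\|u(p)-u(p')\|\le\delta$ for vertices of a common simplex. For a simplex $\sigma$ put

$$
\Phi_r(\sigma)=\bigcup_{p\text{ a vertex of }\sigma}F(u(p),r).
$$

An *$r$-selection* of $u$ over a subcomplex $Y$ is a chain map $\psi$ from the simplicial chains of $Y$ to the singular chains of $V$ such that each $\psi(\sigma)$ lies in $\Phi_r(\sigma)$ and each vertex is sent to an odd number of points. When $Y$ is not mentioned, $Y=X$.

Let $\mathcal T$ be the space of linear maps from Euclidean $\mathbb R^n$ to $L$, with the operator norm, and let $\mathcal K$ be its closed unit ball.

**Lemma 3.4.** *If $T\in\mathcal K$ and $\|Tp\|\ge1-r_0$ for every vertex $p$ of $X$, then the configuration $u(p)=Tp$ has no $r_0$-selection.*

**Proof.** Define $G:V\to\mathbb R^n$ by $\langle G(v),y\rangle=(Ty)(v)$. Since $\|T\|\le1$, the set $G(V)$ has diameter at most 1.

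Let $p,p'$ be vertices of $X$ coming from disjoint faces of $\Delta$. They are orthogonal unit vectors. Suppose that $v\in F(Tp,r_0)\cap F(Tp',r_0)$. Let $w$ and $w'$ minimize $Tp$ and $Tp'$, respectively, and put $z=G(v)-G(w)$ and $z'=G(v)-G(w')$. Then $|z|\le1$ and $\langle z,p\rangle\ge1-2r_0$, so $|z-p|^2\le4r_0=1/25$. Similarly $|z'-p'|\le1/5$. Therefore

$$
\sqrt2=|p-p'|\le|G(w)-G(w')|+2/5\le7/5,
$$

which is false. So the two sets are disjoint.

An $r_0$-selection, composed with the subdivision chain map from $\Delta$ to $X$, would now contradict Theorem 2.3, because $V\subset\mathbb R^d\subset\mathbb R^{2k}$. $\square$

The next lemma is the only place where the Betti numbers enter.

**Lemma 3.5.** *Assume (3.2). Let $X=X_+\cup X_-$ be a union of two subcomplexes with intersection $X_0$. Let $r\ge0$ and $r'=r+2k\delta\le1$. Let $\mathcal U$ be a set of admissible configurations that agree on $X_0$ and have no $r'$-selection.*

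*Then $\mathcal U$ can be divided into at most $2^{b\#X+1}$ classes with the following property: if $u_1,u_2$ are in the same class, the configuration equal to $u_1$ on $X_+$ and to $u_2$ on $X_-$ has no $r$-selection.*

**Proof.** For $\sigma\in X_0$, the sets $\Phi_t(\sigma)$ are the same for all $u\in\mathcal U$. If $p$ is a vertex of $\sigma$, admissibility and (3.1) give

$$
\Phi_t(\sigma)\subset F(u(p),t+\delta)\subset F(u(p),t+2\delta)\subset\Phi_{t+2\delta}(\sigma).
$$

Hence, by (2.1) and (3.2),

$$
\beta\big(\Phi_t(\sigma),\Phi_{t+2\delta}(\sigma)\big)\le b\qquad(0\le t\le1-2\delta). \tag{3.4}
$$

Let $W$ be the $\mathbb Z_2$-vector space of all chain maps $\psi$ on $X_0$ with $\psi(\sigma)$ lying in $\Phi_r(\sigma)$. We construct a subspace $W_0$ of codimension at most $b\#X$. For each $\psi\in W_0$ and each simplex $\sigma\in X_0$ of dimension $i<k$, we also construct an $(i+1)$-chain $\chi(\sigma)$ in $\Phi_{r+2(i+1)\delta}(\sigma)$, depending linearly on $\psi$, such that

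$$
\psi(\sigma)=\partial\chi(\sigma)+\chi(\partial\sigma). \tag{3.5}
$$

Start with $W$ and treat the simplices in order of nondecreasing dimension. When an $i$-simplex $\sigma$ is reached, (3.5) for its faces shows that $\psi(\sigma)+\chi(\partial\sigma)$ is a cycle in $\Phi_{r+2i\delta}(\sigma)$. Taking its class in $H_i(\Phi_{r+2(i+1)\delta}(\sigma))$ defines a linear map of $\psi$, which has rank at most $b$ by (3.4). Pass to the kernel of this map. On a basis of the kernel choose chains $\chi(\sigma)$ bounding these cycles, and extend linearly. This completes the construction.

For $u\in\mathcal U$, let $\Sigma_\pm(u)\subset W/W_0$ consist of the classes of the restrictions to $X_0$ of the $r$-selections of $u$ over $X_\pm$. Each of these two sets is an affine subspace or is empty.

We claim that they are disjoint. Otherwise there are $r$-selections $\psi_\pm$ over $X_\pm$ whose sum on $X_0$ belongs to $W_0$. Take the corresponding $\chi$ and extend it by zero to all other simplices. Then $\psi'=\psi_-+\partial\chi+\chi\partial$ is an $r'$-selection over $X_-$. It agrees with $\psi_+$ on the simplices of $X_0$ of dimension less than $k$. Use $\psi_+$ on $X_+$ and $\psi'$ on the remaining simplices. Every proper face in $X$ has dimension less than $k$, so this defines a chain map. It is an $r'$-selection of $u$, contrary to the assumption.

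There is therefore an affine function $\ell_u:W/W_0\to\mathbb Z_2$ equal to 0 on $\Sigma_+(u)$ and to 1 on $\Sigma_-(u)$. Classify $u$ by $\ell_u$. There are at most $2^{b\#X+1}$ affine functions. If $\ell_{u_1}=\ell_{u_2}$, then $\Sigma_+(u_1)\cap\Sigma_-(u_2)=\emptyset$. An $r$-selection of the combined configuration would give an element of this intersection. $\square$

We now consider a sequence of spaces $L$ of finite dimension $N\to\infty$, omitting the index of the sequence. A Euclidean norm $|\cdot|$ on $L$ induces the Euclidean norm $|T|^2=\sum_i|Te_i|^2$ on $\mathcal T$. Let $\mu$ be the associated standard Gaussian measure conditioned on $\mathcal K$. It is invariant under $T\mapsto TO$ for every orthogonal map $O$ of $\mathbb R^n$. A sequence of Borel sets $A\subset\mathcal T$ is called *large* if $\mu(A)\ge e^{-o(N)}$.

**Lemma 3.6.** *Let $K$ be the unit ball of $(L,\|\cdot\|)$. The Euclidean norms can be chosen so that the following hold for every fixed $\eta\in(0,1)$.*

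*(i) If $\rho=o(\sqrt N)$, there is a set $Z\subset L$ of cardinality $e^{o(N)}$ with $\{y\mid|y|\le\rho\}\subset Z+\eta K$.*

*(ii) There is $c>0$ such that, for all sufficiently large $N$, all unit vectors $p\in\mathbb R^n$ and all $y\in L$,*

$$
\mu\{T\mid\|Tp+y\|\le1-\eta\}\le e^{-cN}.
$$

**Proof.** Take the ellipsoid $B$ of Theorem 2.4. Begin with the Euclidean norm for which $B$ is the ball of radius $\sqrt N$, and let $\gamma$ be its standard Gaussian measure on $L$. We have

$$
\operatorname{vol}K\le e^{c_0N}\operatorname{vol}B\le e^{c_0N}(2\pi e)^{N/2},
$$

so $\gamma(tK)\le(te^{c_0+1})^N$ for $t>0$. Markov's inequality gives $\gamma(2B)\ge3/4$. Covering $2B$ by translates of $2K$ and using Theorem 2.5(ii), we obtain $\gamma(2K)\ge e^{-(c_0+1)N}$.

Identify $\mathcal T$ with $L^n$, so that $\mathcal K\subset K^n\subset n\mathcal K$. The function $\kappa(t)=-\log\gamma^{\otimes n}(t\mathcal K)$ is convex. With $t_0=e^{-2c_0-3}$, the two estimates give $\kappa(t_0)-\kappa(2n)\ge nN$. By convexity,

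$$
\kappa((1-\eta)t_0)-\kappa(t_0)\ge\eta t_0N/2.
$$

Now multiply the Euclidean norm by $t_0$. For this final choice,

$$
\mu((1-\eta)\mathcal K)\le e^{-\eta t_0N/2}\qquad(0<\eta<1). \tag{3.6}
$$

The ball of radius $\rho$ is $\rho(t_0\sqrt N)^{-1}B$, so (i) follows from Theorem 2.4.

Suppose that (ii) fails. Along a subsequence, some sets of the form in (ii) are large. By Theorem 2.5(ii) and orthogonal invariance, the sets

$$
\Omega_p=\{T\in\mathcal K\mid\|Tp\|\le1-\eta\},\qquad|p|=1,
$$

then have a common measure $\alpha\ge e^{-o(N)}$. Fix an $\eta/4$-net $p_1,\dots,p_l$ of the unit sphere of $\mathbb R^n$. Define $\rho=o(\sqrt N)$ by $e^{-\rho^2/4}=\alpha/(2l)$.

By Theorem 2.5(i), with probability at least $1/2$ the map $T$ is within Euclidean distance $\rho$ of every $\Omega_{p_i}$. Let $Z$ be given by (i) for $\eta/2$. For such $T$ we have $Tp_i\in Z+(1-\eta/2)K$ for all $i$. Since $Z^l$ has $e^{o(N)}$ elements, there are $z_1,\dots,z_l$ for which

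$$
\{T\in\mathcal K\mid\|Tp_i-z_i\|\le1-\eta/2,\ i=1,\dots,l\}
$$

is large. By Theorem 2.5(ii), it remains large when all $z_i$ are replaced by zero. The resulting set is contained in $(1-\eta/4)\mathcal K$, contradicting (3.6). $\square$

**Proof of Proposition 3.2.** Take $\delta$ from (3.3), and suppose that no constant $C_d$ works. The hypotheses pass to subspaces of $L$. So there is a sequence of data $(V,L,q,b)$ satisfying (3.2), with $N=\dim L$ finite and $b=o(N)$. Choose Euclidean norms as in Lemma 3.6. All assertions below are for sufficiently large $N$.

We prove the following by induction on $j=0,\dots,J$. There are a large compact set $A\subset\mathcal K$, a configuration $\xi$, and a nonempty set $\mathcal D\subset\mathcal T$ with at most $2^j$ elements, such that:

(a) for each simplex $\sigma$ there is $D\in\mathcal D$ with $\xi(p)=D\pi_j(p)$ at all vertices of $\sigma$;

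(b) $\|T+D\|\le1+j\varepsilon$ for all $T\in A$ and $D\in\mathcal D$;

(c) for every $T\in A$, the configuration $u_T(p)=T\pi_j(p)+\xi(p)$ has no $r_j$-selection.

Since $J\varepsilon<1$, conditions (a), (b) and (X1) imply that each such $u_T$ is admissible.

*Step 1: the case $j=0$.* Take $\xi=0$, $\mathcal D=\{0\}$ and

$$
A=\{T\in\mathcal K\mid\|Tp\|\ge1-r_0\text{ for all vertices }p\}.
$$

Lemma 3.6(ii) gives $\mu(A)\to1$, and Lemma 3.4 gives (c).

*Step 2: pairing maps with approximate mirror images.* Assume (a)–(c) for some $j<J$. Let $\nu=\nu_{j+1}$, and let $R$ be the reflection in $\nu^\perp$. Let $X_\pm$ be the subcomplexes induced by the vertices with $\pm\langle\pi_j(p),\nu\rangle\ge0$. They cover $X$ by (X2).

Write $T=(S,w)$, where $S=T|_{\nu^\perp}$ and $w=T\nu$. This is an orthogonal decomposition of $\mathcal T$, and $TR=(S,-w)$. Thus the conditional law $\mu_S$ of $w$ is, for almost every $S$, a standard Gaussian measure conditioned on a symmetric convex body.

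The restriction of $u_T$ to $X_+\cap X_-$ depends only on $S$. Lemma 3.5, with $r'=r_j$, therefore divides each slice $\{w\mid(S,w)\in A\}$ into at most $M=2^{b\#X+1}=e^{o(N)}$ classes. Define $\rho=o(\sqrt N)$ by

$$
Me^{-\rho^2/8}=\mu(A)/2,
$$

and take $Z$ from Lemma 3.6(i) with $\eta=\varepsilon/2$. For $z\in Z$, let $A_z\subset A$ be the closure of the set of $(S,w)\in A$ for which some $w'$ in the same slice and class as $w$ satisfies

$$
\|w+w'-z\|\le\varepsilon/2. \tag{3.7}
$$

Consider the Borel set $A_*=A\setminus\bigcup_zA_z$. Fix $S$ and one class, and let $Y$ be the closure of the set of $w$ in this class with $(S,w)\in A_*$. Any two such points satisfy $|w+w'|>\rho$, by the choice of $Z$. Hence $Y$ and $-Y$ are at distance at least $\rho$. Theorem 2.5(i) and the symmetry of $\mu_S$ give $\mu_S(Y)\le e^{-\rho^2/8}$.

Summing over the classes and integrating in $S$, we get $\mu(A_*)\le\mu(A)/2$. Since $Z$ has $e^{o(N)}$ elements, we can choose $z\in Z$ so that $A'=A_z$ is large.

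*Step 3: folding.* Define $Q\in\mathcal T$ by $Qy=\langle y,\nu\rangle z$, and put

$$
\xi'=\begin{cases}\xi&\text{on }X_+,\\ \xi+Q\pi_j&\text{on }X_-,\end{cases}\qquad\mathcal D'=\mathcal D\cup\{(D+Q)R\mid D\in\mathcal D\}.
$$

The two formulas for $\xi'$ agree on $X_+\cap X_-$. We have $\pi_{j+1}=\pi_j$ on $X_+$ and $\pi_{j+1}=R\pi_j$ on $X_-$. Thus (a) holds for $j+1$.

Let $T\in A'$. There are $T_1=(S,w)$ and $T_2=(S,w')$ in $A$, in the same class, that satisfy (3.7) and $\|T-T_1\|\le\varepsilon/2$. Since $T_1R+Q=(S,z-w)$, it follows that

$$
\|TR+Q-T_2\|\le\varepsilon. \tag{3.8}
$$

Consequently, for $D\in\mathcal D$,

$$
\|T+(D+Q)R\|=\|TR+Q+D\|\le\|T_2+D\|+\varepsilon\le1+(j+1)\varepsilon .
$$

Together with $A'\subset A$, this proves (b) for $j+1$.

The new configuration $T\pi_{j+1}+\xi'$ equals $T\pi_j+\xi$ on $X_+$ and $(TR+Q)\pi_j+\xi$ on $X_-$. By (3.8), it is within $\varepsilon\le\delta$, at every vertex, of the configuration equal to $u_{T_1}$ on $X_+$ and to $u_{T_2}$ on $X_-$. By Lemma 3.5, the latter has no selection at level $r_j-2k\delta=r_{j+1}+\delta$. So (3.1) gives (c) for $j+1$. The induction is complete.

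*Step 4: a common point.* Take $A,\xi,\mathcal D$ for $j=J$, and let $\bar D$ be the average of the elements of $\mathcal D$. Since $A$ is large, Lemma 3.6(ii) gives $T\in A$ with

$$
\|(T+\bar D)a\|>1-J\varepsilon.
$$

Let $v$ be a maximizer of the function $(T+\bar D)a$ with $q(v)=0$, and let $v'$ be a minimizer. Put $h_D=(T+D)a$. The numbers

$$
\|h_D\|-\big(h_D(v)-h_D(v')\big),\qquad D\in\mathcal D,
$$

are nonnegative, and by (b) their average is at most $2J\varepsilon$. Each is therefore at most $2^{J+1}J\varepsilon\le r_0/4$. Each is also at least $\max h_D-h_D(v)$. Thus $v\in F(h_D,r_0/4)$ for all $D\in\mathcal D$.

For each vertex $p$, condition (a) gives $D\in\mathcal D$ with $u_T(p)=(T+D)\pi_J(p)$. Hence

$$
\|u_T(p)-h_D\|\le2|\pi_J(p)-a|\le r_0/4.
$$

By (3.1), $v\in F(u_T(p),r_J)$ for every $p$. Sending all vertices to $v$ and all other simplices to zero is then an $r_J$-selection of $u_T$. This contradicts (c). $\square$

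**Proof of Theorem 3.1.** Let $b\ge1$ be the supremum of $\beta(\{h\ge s\},\{h\ge s-\delta/2\})$ over $\|h\|=1$ and $s\in\mathbb R$. If it is infinite, there is nothing to prove. Otherwise it is an integer and is attained.

Take $q=0$. For $0<\|h\|\le2$, condition (3.2) follows by rescaling $h$ and using (2.1). For $h=0$ it says that $\beta(V)\le b$, which follows by taking $s$ very negative in the definition of $b$. Proposition 3.2 gives $N\le C_db$. $\square$

Because the classes persist, the result is stable under uniform approximation.

**Corollary 3.7.** *Suppose that every $h\in L$ with $\|h\|=1$ is within uniform distance $\delta_d/4$ of a function $h':V\to\mathbb R$ satisfying $\beta(\{h'\ge s\})\le b$ for all $s$. Then $\dim L\le C_db$.*

**Proof.** We have $\{h\ge s\}\subset\{h'\ge s-\delta_d/4\}\subset\{h\ge s-\delta_d/2\}$. Apply (2.1) and Theorem 3.1 to the finite-dimensional subspaces of $L$. $\square$

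## 4 KKT robust optimality conditions without concavity

We return to (1.1). Let $f^L,f^U$ be locally Lipschitz, and let each $V_i\subset\mathbb R^{d_i}$ be nonempty and compact. Put

$$
\phi_i(x)=\sup_{v\in V_i}g_i(x,v),\qquad V_i(x)=\{v\in V_i\mid g_i(x,v)=\phi_i(x)\}.
$$

Fix $x^*\in E$ and an open ball $U$ centered at $x^*$.

**Assumptions:**

**(A1)** $g_i$ is upper semicontinuous on $U\times V_i$.

**(A2)** $g_i(\cdot,v)$ is Gâteaux differentiable on $U$, and $\nabla_xg_i:U\times V_i\to E^*$ is norm bounded and weak* continuous.

**(A3)** There are $\tau>0$ and integers $b_i\ge1$ such that

$$
\beta\big(\{v\in V_i\mid g_i(x,v)\ge s\}\big)\le b_i\qquad\text{for all }x\in U,\ s\ge\phi_i(x^*)-\tau,
$$

where $\beta$ is taken in $\mathbb R^{d_i}$.

For $d_i\le2$, (A3) only bounds the number of path components. If $g_i(x,\cdot)$ is quasiconcave on a convex set, it holds with $b_i=1$.

The extended Mangasarian-Fromovitz constraint qualification (EMFCQ) holds at a feasible $x^*$ if there is $y\in E$ such that $\langle\nabla_xg_i(x^*,v),y\rangle<0$ for all $i$ and all $v\in V_i$ with $g_i(x^*,v)=0$.

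**Theorem 4.1.** *Let $E$ be any real Banach space, and assume (A1)–(A3).*

*(i) For each $i$,*

$$
\partial\phi_i(x^*)=\operatorname{co}\{\nabla_xg_i(x^*,v)\mid v\in V_i(x^*)\}\qquad\text{and}\qquad\dim\partial\phi_i(x^*)\le C_{d_i}b_i .
$$

*(ii) Let $x^*$ be a nondominated solution of (1.1), and put $n_i=C_{d_i}b_i+1$. Then there exist scenarios $v_{il}\in V_i(x^*)$ and nonnegative multipliers $\lambda^L,\lambda^U,\lambda_{il}$, not all zero, such that*

$$
0\in\lambda^L\partial f^L(x^*)+\lambda^U\partial f^U(x^*)+\sum_{i=1}^m\sum_{l=1}^{n_i}\lambda_{il}\nabla_xg_i(x^*,v_{il}),\qquad\lambda_{il}\,g_i(x^*,v_{il})=0. \tag{4.1}
$$

*If the EMFCQ holds at $x^*$, one can take $\lambda^L+\lambda^U=1$.*

We first prove the dimension bound, omitting the index $i$.

**Lemma 4.2.** *Under (A1)–(A3), the affine hull of $\{\nabla_xg(x^*,v)\mid v\in V(x^*)\}$ has dimension at most $C_db$.*

**Proof.** Suppose that $N+1\ge2$ of these gradients are affinely independent. Choose an $N$-dimensional subspace $Y\subset E$ on which their restrictions remain affinely independent. The map $G(v)=\nabla_xg(x^*,v)|_Y$ is continuous from $V$ to $Y^*$. The set $V(x^*)$ is compact by (A1), so $P=\operatorname{co}G(V(x^*))$ is a convex body in $Y^*$.

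Let $\tilde G(v)$ be the point of $P$ nearest to $G(v)$ in some Euclidean norm, and put

$$
h_y(v)=\langle\tilde G(v),y\rangle,\qquad L=\{h_y\mid y\in Y\}\subset C(V).
$$

Every $h_y$ attains its maximum on $V(x^*)$, and $h_y$ is nonconstant for $y\ne0$. So $\dim L=N$, and $Y_2=\{y\in Y\mid\|h_y\|\le2\}$ is compact.

Let $M$ bound $|\langle G(v),y\rangle|$ and $|h_y(v)|$ on $V\times Y_2$. Since $G=\tilde G$ on $V(x^*)$, there is a relatively open neighborhood $O$ of $V(x^*)$ in $V$ such that

$$
|\langle G(v),y\rangle-h_y(v)|\le\delta/4\qquad(v\in O,\ y\in Y_2). \tag{4.2}
$$

For $t>0$ define

$$
q(v)=\frac{\phi(x^*)-g(x^*,v)}t,\qquad\Gamma_y(v)=\frac{g(x^*+ty,v)-\phi(x^*)}t .
$$

Then $q\ge0$ and $q$ vanishes on $V(x^*)$, as required in Section 3. Fix $t$ so small that $x^*+tY_2\subset U$, $t(M+2)\le\tau$, $q\ge2M+3$ on $V\setminus O$, and

$$
|\Gamma_y(v)+q(v)-\langle G(v),y\rangle|\le\delta/4\qquad(v\in V,\ y\in Y_2). \tag{4.3}
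$$

The bound on $q$ is possible by (A1) and the compactness of $V\setminus O$. Estimate (4.3) follows from the mean value theorem, (A2) and the compactness of $V\times Y_2$.

Let $y\in Y_2$ and $0\le r\le1$. Outside $O$, both $\Gamma_y$ and $h_y-q$ are less than $-M-2$, and hence less than $\max h_y-r-\delta$. On $O$ they differ by at most $\delta/2$, by (4.2) and (4.3). Therefore

$$
F(h_y,r)\subset\{\Gamma_y\ge\max h_y-r-\delta/2\}\subset F(h_y,r+\delta).
$$

The middle set is a superlevel set of $g(x^*+ty,\cdot)$ at a level at least $\phi(x^*)-\tau$. Thus (A3) and (2.1) give (3.2), and Proposition 3.2 yields $N\le C_db$. $\square$

**Proof of Theorem 4.1.** (i) We again omit $i$. By (A1) and (A2), $\phi$ is finite and Lipschitz on $U$. We recall the usual proof of Danskin's formula.

Let $y\in E$, $x_l\to x^*$, $t_l\downarrow0$ and $v_l\in V(x_l+t_ly)$. By the mean value theorem there are $x_l'\to x^*$ with

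$$
\frac{\phi(x_l+t_ly)-\phi(x_l)}{t_l}\le\langle\nabla_xg(x_l',v_l),y\rangle .
$$

Every cluster point of $(v_l)$ belongs to $V(x^*)$ by (A1). Hence

$$
\phi^\circ(x^*;y)\le\max_{v\in V(x^*)}\langle\nabla_xg(x^*,v),y\rangle.
$$

The reverse inequality holds because $\phi\ge g(\cdot,v)$, with equality at $x^*$ when $v\in V(x^*)$. So $\partial\phi(x^*)$ is the weak* closed convex hull of the gradients in Lemma 4.2. By that lemma, they form a compact subset of an affine space of dimension at most $C_db$. Their convex hull is therefore compact, and (i) follows.

(ii) Since $x^*$ is nondominated, the function

$$
\max\{f^L(x)-f^L(x^*),\ f^U(x)-f^U(x^*),\ \phi_1(x),\dots,\phi_m(x)\}
$$

is nonnegative on $U$ and vanishes at $x^*$. Its generalized gradient at $x^*$ thus contains zero. That gradient is contained in the convex hull of the generalized gradients of the active functions [19, Propositions 2.3.2 and 2.3.12]. We obtain nonnegative numbers $\lambda^L,\lambda^U,\lambda_i$ with sum one such that $\lambda_i\phi_i(x^*)=0$ and

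$$
0\in\lambda^L\partial f^L(x^*)+\lambda^U\partial f^U(x^*)+\sum_{i=1}^m\lambda_i\partial\phi_i(x^*).
$$

By (i) and Carathéodory's theorem, every element of $\partial\phi_i(x^*)$ is a convex combination of $n_i$ gradients $\nabla_xg_i(x^*,v_{il})$ with $v_{il}\in V_i(x^*)$. This gives (4.1).

If the EMFCQ holds and $\lambda^L=\lambda^U=0$, pairing (4.1) with the vector $y$ of the EMFCQ gives $0<0$. Hence $\lambda^L+\lambda^U>0$, and we can rescale the multipliers. $\square$

For a constraint that is affine in $x$, the bound controls the whole constraint.

**Corollary 4.3.** *Let $V\subset\mathbb R^d$ be nonempty and compact, and let $g(x,v)=\langle G(v),x\rangle-c(v)$, where $G:V\to E^*$ is weak\* continuous and $c$ is bounded. If $\beta(\{g(x,\cdot)\ge s\})\le b$ for all $x\in E$ and $s\in\mathbb R$, then the affine hull of $G(V)$ has dimension at most $C_db$. In particular, $g$ depends on $x$ only through at most $C_db+1$ continuous linear functionals.*

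**Proof.** Suppose that $G(V)$ contains $N+1$ affinely independent points. Then there is an $N$-dimensional subspace $Y\subset E$ such that $\langle G(\cdot),y\rangle$ is nonconstant for every nonzero $y\in Y$. Each of these functions is the uniform limit of $t^{-1}g(ty,\cdot)$ as $t\to\infty$. Corollary 3.7 gives $N\le C_db$. $\square$
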